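\documentclass[reqno,a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\Rd}{{\R^d}}

\begin{document}

\title[From orthogonality to phaseless sampling]{From orthogonality to phaseless sampling of the short-time Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42C30, 94A12, 94A20}
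\keywords{phase retrieval, phaseless sampling, complete systems of translates}

\begin{abstract}
A theorem of Grohs, Liehr and Shafkulovska derives uniqueness in sampled short-time Fourier transform phase retrieval on $L^2(K)$, $K\subseteq\Rd$ compact, from the completeness of exponentials and of translates. We give a short proof that rests on a single instance of Fubini's theorem. It requires no Fourier inversion or Plancherel theorem, no duality between continuous functions and measures, and no ambiguity functions. The same proof shows that the translates need only be complete in $L^2$, rather than in the uniform norm, and only for almost every value of the parameter on which they depend.
\end{abstract}

\maketitle

\section{Introduction}

Given a signal $f$ and a window $g$ on $\Rd$, the short-time Fourier transform (STFT) is the function
$$
V_gf(x,\xi)=\int_\Rd f(t)\overline{g(t-x)}e^{-2\pi i\xi\cdot t}\,dt .
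$$
The integral converges if $f,g\in L^2(\Rd)$, and also if $f\in L^2(\Rd)$ has compact support and $g$ is measurable and locally bounded. In \emph{STFT phase retrieval} one observes only $|V_gf|$ on a set $U\subseteq\R^{2d}$. These data do not change when $f$ is multiplied by an element of the unit circle $\T$, and one hopes that nothing else is lost.

\begin{definition}
Let $X\subseteq L^2(\Rd)$. We call $U\subseteq\R^{2d}$ a uniqueness set for phase retrieval in $X$ with window $g$ if, for all $f,h\in X$,
$$
|V_gf|=|V_gh|\ \text{on } U\quad\Longrightarrow\quad f=ch\ \text{for some } c\in\T .
$$
\end{definition}

For $X=L^2(\R)$ no lattice has this property, whatever the window \cite{barriers}. The situation is different for the space $L^2(K)$ of square-integrable functions that vanish outside a compact set $K$. The known results for this space are obtained by recovering the products
$$
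f_\omega(t)\coloneqq f(t-\omega)\overline{f(t)},\qquad \omega\in\Rd,
$$
a notation that we use for all functions on $\Rd$.

Grohs and Liehr \cite{GL} carried this out for an interval $K$ and the Gaussian window, using Zalik's theorem \cite{Zalik} on the completeness of Gaussian translates in $L^2(K)$. To ensure that $f_\omega\in L^2(K)$, they assumed $f\in L^4(K)$. Wellershoff \cite{W} removed this assumption by regarding $f_\omega$ as an element of $L^1(K)$ and using completeness in $C(K)$. Grohs, Liehr and Shafkulovska \cite{GLS} then proved a criterion for general windows and dimensions, stated below as Theorem \ref{thm:main}. Their proof combines the $L^2$-theory of the Fourier transform, the Riesz representation theorem for measures, and the fact that a function is determined up to a phase by its ambiguity function \cite[Thm.~2.5]{AT}. Related results have since been obtained for locally compact abelian groups \cite{LCA} and for Hilbert--Schmidt operators \cite{McN}.

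This note is concerned with the following question.

\begin{problem}\label{problem}
Can the criterion of \cite{GLS} be proved, for all signals in $L^2(K)$, by orthogonality in $L^2$ alone?
\end{problem}

\section{Main results}

\subsection{The completeness criterion}

Write $T_\lambda u=u(\cdot-\lambda)$. For $\Lambda,\Gamma\subseteq\Rd$ let
$$
\mathcal T(u,\Lambda)\coloneqq\{T_\lambda u:\lambda\in\Lambda\},\qquad
\mathcal E(\Gamma)\coloneqq\{t\mapsto e^{2\pi i\gamma\cdot t}:\gamma\in\Gamma\}.
$$
Such a system is \emph{complete} in a space of functions on a set $S$ if the restrictions of its members to $S$ span a dense subspace. As usual, $K-K=\{s-t:s,t\in K\}$.

\begin{theorem}[{Grohs--Liehr--Shafkulovska \cite[Thm.~2.1]{GLS}}]\label{thm:main}
Suppose that a compact set $K\subseteq\Rd$, a window $g\in C(\Rd)$ and sets $\Lambda,\Gamma\subseteq\Rd$ satisfy the following conditions:
\begin{enumerate}
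\item[(i)] $\mathcal E(\Gamma)$ is complete in $L^2(K-K)$;
\item[(ii)] for each $\omega\in K-K$, the system $\mathcal T(g_\omega,\Lambda)$ is complete in $C(K)$.
\end{enumerate}
If $f,h\in L^2(K)$ and $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$, then $f=ch$ for some $c\in\T$.
\end{theorem}

Our proof answers Problem \ref{problem} affirmatively. It hinges on the formula
$$
\int_\Rd\|f_\omega-h_\omega\|_2^2\,d\omega=\|f\|_2^4+\|h\|_2^4-2|\langle f,h\rangle|^2,
$$
which is used in both directions. Because the right-hand side is finite, $f_\omega-h_\omega$ is square-integrable for \emph{almost every} $\omega$. Hence neither an $L^4$ assumption nor a passage to measures is needed to show that it vanishes. The left-hand side is then zero, and this already is the conclusion of the theorem.

\subsection{Weaker hypotheses}

The proof uses only part of condition (ii). Setting $K_\omega\coloneqq K\cap(K+\omega)$, we obtain the following statement without further work.

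\begin{proposition}\label{prop:weak}
Theorem \ref{thm:main} remains true if $g$ is merely measurable and locally bounded, and \textup{(ii)} is replaced by
\begin{enumerate}
\item[(ii$'$)] for almost every $\omega\in K-K$, the system $\mathcal T(g_\omega,\Lambda)$ is complete in $L^2(K_\omega)$.
\end{enumerate}
\end{proposition}

Example \ref{ex:chirp} shows that (ii$'$) is strictly weaker than (ii), even when $g$ is continuous and $\Lambda$ is a lattice.

\section{Proof of Theorem \ref{thm:main} and consequences}

We write $\langle u,v\rangle=\int_\Rd u\overline v$ whenever $u\overline v\in L^1(\Rd)$. Besides Fubini's theorem and the Cauchy--Schwarz inequality with its equality case, we use two standard facts: translation is continuous in $L^2(\Rd)$, and $C(K)$ is dense in $L^2(K)$.

\begin{lemma}\label{lem}
Let $u,v$ be measurable with $u\overline v\in L^1(\Rd)$. Then $\langle u_\omega,v_\omega\rangle$ exists for almost every $\omega$, is integrable in $\omega$, and
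$$
\int_\Rd\langle u_\omega,v_\omega\rangle\,d\omega=|\langle u,v\rangle|^2 .
$$
\end{lemma}

\begin{proof}
Put $w=u\overline v$. The function $u_\omega(t)\overline{v_\omega(t)}=w(t-\omega)\overline{w(t)}$ is integrable in $(\omega,t)$, and integrating first in $\omega$ gives $\int w\cdot\int\overline w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1.} Fix $\lambda\in\Lambda$. The functions $F=f\,\overline{T_\lambda g}$ and $H=h\,\overline{T_\lambda g}$ belong to $L^2(K)$, so
$$
\Phi_\lambda(\omega)\coloneqq\langle f_\omega-h_\omega,T_\lambda g_\omega\rangle
=\langle T_\omega F,F\rangle-\langle T_\omega H,H\rangle
$$
is continuous on $\Rd$ and zero outside $K-K$. For $v(t)=e^{2\pi i\gamma\cdot t}g(t-\lambda)$ we have $v_\omega=e^{-2\pi i\gamma\cdot\omega}T_\lambda g_\omega$. Lemma \ref{lem}, applied to the pairs $(f,v)$ and $(h,v)$, therefore gives
\begin{equation}\label{eq:samples}
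\int_{K-K}\Phi_\lambda(\omega)e^{2\pi i\gamma\cdot\omega}\,d\omega
=|V_gf(\lambda,\gamma)|^2-|V_gh(\lambda,\gamma)|^2,\qquad\gamma\in\Rd .
\end{equation}
Thus $\overline{\Phi_\lambda}$ is orthogonal to $\mathcal E(\Gamma)$ in $L^2(K-K)$. By (i), $\Phi_\lambda$ vanishes almost everywhere on $\Rd$, and by continuity it vanishes everywhere.

\textbf{Step 2.} Lemma \ref{lem}, applied to the pairs $(f,f)$, $(h,h)$ and $(f,h)$, shows that $f_\omega,h_\omega\in L^2(K)$ for almost every $\omega$ and that
\begin{equation}\label{eq:distance}
\begin{split}
\int_{K-K}\|f_\omega-h_\omega\|_2^2\,d\omega
&=\|f\|_2^4+\|h\|_2^4-2|\langle f,h\rangle|^2\\
&=\bigl(\|f\|_2^2-\|h\|_2^2\bigr)^2+2\bigl(\|f\|_2^2\|h\|_2^2-|\langle f,h\rangle|^2\bigr).
\end{split}
\end{equation}
For each such $\omega\in K-K$, Step 1 says that $f_\omega-h_\omega$ is orthogonal to $\mathcal T(g_\omega,\Lambda)$. By (ii) this system is complete in $C(K)$, hence in $L^2(K)$. So the integral in \eqref{eq:distance} is zero, and both nonnegative terms in its last line vanish. Consequently $f$ and $h$ have the same norm and are linearly dependent, that is, $f=ch$ with $c\in\T$.
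\end{proof}

Condition (i) can always be met by a lattice.

\begin{corollary}\label{cor:lattice}
Let $K\subseteq\Rd$ be compact with diameter $\delta>0$, and let $g\in C(\Rd)$ and $\Lambda\subseteq\Rd$ satisfy \textup{(ii)}. Then every $f\in L^2(K)$ is determined up to a factor in $\T$ by the values of $|V_gf|$ on $\Lambda\times\frac1{2\delta}\Z^d$.
\end{corollary}

\begin{proof}
The cube $Q=[-\delta,\delta]^d$ contains $K-K$, and $\mathcal E(\frac1{2\delta}\Z^d)$ is an orthogonal basis of $L^2(Q)$. Restricting to $K-K$ gives (i).
\end{proof}

The coarser lattice $\frac1\delta\Z^d$, which appears in \cite[Lem.~3.2]{GLS}, need not satisfy (i): for $K=[0,1]$, the function $e^{\pi it}$ is orthogonal to $\mathcal E(\Z)$ in $L^2[-1,1]$. This has no bearing on Theorem \ref{thm:main}.

\begin{remark}[Comparison with earlier proofs]
The plan of using first $\Gamma$ and then $\Lambda$ is taken from \cite{GL}, and so is \eqref{eq:samples}, which appears there as a formula for the Fourier transform of $|V_gf(\lambda,\cdot)|^2$. Lemma \ref{lem} is classical. It is the Fubini step in the proof of the orthogonality relations for the STFT \cite[Sec.~3.2]{Groechenig}. Likewise, \eqref{eq:distance} is the squared Hilbert--Schmidt distance between the rank-one operators associated with $f$ and $h$, familiar from the lifting approach to phase retrieval \cite{BBCE,CESV}.

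Our observation is that this one lemma can replace all three tools in the proof of \cite{GLS}.
\begin{enumerate}
\item[(a)] There, the convolution theorem, Plancherel's theorem and a lemma on supports show that $|V_gf(\lambda,\cdot)|^2$ is bandlimited. The data are extended to $\Lambda\times\Rd$ and then Fourier transformed. Here the samples are inner products with $\mathcal E(\Gamma)$ from the outset.
\item[(b)] There, $f_\omega-h_\omega$ is treated as a measure, and the Riesz representation theorem shows that it vanishes. (In \cite{W} this is done with the uniqueness theorem for Fourier transforms in $L^1$.) Here it is a vector in $L^2(K)$ orthogonal to a complete system.
\item[(c)] There, a further Fourier transform gives $V_ff=V_hh$, and \cite[Thm.~2.5]{AT} is invoked. Here the conclusion is read off from \eqref{eq:distance}.
\end{enumerate}
\end{remark}

\section{Proof and discussion of Proposition \ref{prop:weak}}

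Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Step 1 used the continuity of $g$ only to ensure that $F,H\in L^2(K)$, and local boundedness is enough for this. In Step 2 the function $f_\omega-h_\omega$ vanishes outside $K_\omega$, so completeness in $L^2(K_\omega)$ forces it to be zero. A null set of exceptional $\omega$ does not affect the integral in \eqref{eq:distance}.
\end{proof}

\begin{remark}[The first version of \cite{GLS}]
Locally bounded windows already occur in Theorem 3.1 of the first arXiv version of \cite{GLS}. In that theorem, completeness of the translates in $L^2(K)$ yields uniqueness in $L^4(K)$. Proposition \ref{prop:weak} gives uniqueness in all of $L^2(K)$.

That version also has a formally weaker condition in place of (i): the only continuous integrable function that vanishes on $\Gamma$ and has Fourier transform supported in $K-K$ is zero. Our argument covers this variant too, at the cost of the Fourier analysis that its formulation calls for. By Plancherel's theorem the right-hand side of \eqref{eq:samples} is integrable in $\gamma$. It therefore vanishes on all of $\Rd$, and so does its Fourier transform $\Phi_\lambda$. Step 2 is unchanged.
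\end{remark}

\begin{example}[A window with cubic phase]\label{ex:chirp}
Let $K=[0,1]$, $\Lambda=\Z$, and
$$
g(t)=e^{-|t|}e^{\pi it^3/3}.
$$
On $K$, every integer translate of $g_0(t)=e^{-2|t|}$ is a multiple of $e^{2t}$ or of $e^{-2t}$. Hence (ii) fails at $\omega=0$.

Now let $0<|\omega|<1$. For $t\in K_\omega$ and integers $n\ge0$, expanding the cubes gives
$$
T_{-n}g_\omega(t)=e^{-2n+\pi in\omega(\omega-n)}\,g_\omega(t)\,e^{-2\pi in\omega t}.
$$
Let $m$ be the midpoint of the interval $K_\omega$ and put $z(t)=e^{-2\pi i\omega(t-m)}$. Then the span of $\mathcal T(g_\omega,\Z)$ on $K_\omega$ contains $g_\omega\,p(z)$ for every polynomial $p$. Since
$$
|2\pi\omega(t-m)|\le\pi|\omega|(1-|\omega|)\le\tfrac\pi4,\qquad t\in K_\omega,
$$
we have $|1-z|\le\frac\pi4<1$, and so $\overline z=1/z=\sum_{k\ge0}(1-z)^k$ uniformly on $K_\omega$. The same bound shows that $z$ separates the points of $K_\omega$. By the Stone--Weierstrass theorem, the polynomials in $z$ are dense in $C(K_\omega)$. As $g_\omega$ is continuous and has no zeros, (ii$'$) follows.

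Finally, $\mathcal E(\frac12\Z)$ is an orthogonal basis of $L^2[-1,1]$. By Proposition \ref{prop:weak}, the values of $|V_gf|$ on $\Z\times\frac12\Z$ determine every $f\in L^2[0,1]$ up to a factor in $\T$.
\end{example}

\end{document}
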